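# Non-expansive networks of constant-size gates are P-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two fixed non-expansive gates, the comparator and one further gate of large constant size, are shown to simulate every Boolean circuit with polynomial overhead. Input literals may be repeated, but no wire is ever split. Hence, for a suitable constant $k$, evaluating a non-expansive network whose gates have at most $k$ inputs and outputs is P-complete, and so is deciding whether it has a stable configuration. The case of comparators alone, which is that of stable matching, is not settled.

*Keywords:* Non-expansive circuits; P-completeness; Network stability; Linear programming

## 1. Introduction

This paper concerns networks in which each wire is read at most once, and in which changing one input of a gate changes at most one of its outputs. Such a *non-expansive* network cannot copy a bit. For gates of constant size, Feder [5] showed that these networks can be evaluated and tested for stability in quadratic time. Feder, Megiddo and Plotkin [6] solved both problems in parallel time $O(\sqrt m\log^3 m)$ with polynomially many processors, where $m$ is the number of gates. A natural question is whether polylogarithmic time is possible or, more basically, whether the inability to copy costs any computational power.

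Mayr and Subramanian [12] conjectured that the classes they obtained by limiting fan-out differ from P and are incomparable with NC. Comparators give the class CC, and general non-expansive gates give the class APC of Subramanian [13]. Cook, Filmus and Lê [4] constructed an oracle relative to which even APC does not contain NC. Recent work on continuous $\ell_1$-non-expansive maps [3] concerns sequential time.

We show that APC = P. There is a fixed non-expansive gate which, together with comparators, simulates any Boolean circuit in polynomial size when copies of the input literals are supplied. As an application, the problems of [6] are P-complete for a sufficiently large constant gate size, so they are not in NC unless P = NC. Our gate has $197^3$ inputs, and we have not optimized this number or the degree of the polynomial. We prove nothing about comparators alone, and so the parallel complexity of stable matching remains open.

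In the simulation, each signal carries a short hash of all the values computed so far. The new gate receives $q$ signals which carry the points of a line. It emits $q-1$ signals which carry the whole line, and one which has lost its point but keeps its other data. No signal disappears, so the price of not copying becomes a constant rate of erasures. Most of the work lies in overcoming these erasures with only logarithmically many bits per signal, including the seeds of the hash functions.

Several ideas are borrowed. Read backwards, the action of our gate resembles a round of the sum-check protocol [11], which was used with verifiers of small space in [8, 9]. We also use self-correction of linear functions [2], backtracking random walks as in [7], and a composition of encodings modelled on [1].

In Section 2 we define the gate. In Section 3 we introduce programs that can be translated into non-expansive circuits. The hash functions are constructed in Section 4, and the simulation is obtained in Section 5. It is applied to network stability and linear programming in Section 6.

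## 2. Gates and networks

Let $d(x,y)=\sum_i|x_i-y_i|$. A *gate* is a mapping $g:\{0,1\}^k\to\{0,1\}^{k'}$. It is *non-expansive* if $d(g(x),g(y))\le d(x,y)$ for all $x,y$. It suffices to check this when $d(x,y)=1$.

A *network* consists of gates and wires, where each wire leaves at most one gate and enters at most one gate. Wires that leave no gate are *inputs*, and wires that enter no gate are *outputs*. A *stable configuration* gives the wires values that agree with the prescribed inputs and satisfy all the gates. An acyclic network is a *circuit*. We reserve the term *Boolean circuit* for the usual notion with unrestricted fan-out.

As in [4], a circuit *computes* a function of $z\in\{0,1\}^n$ if its inputs are labelled by constants and literals $z_i,\bar z_i$, with repetitions allowed, and a designated output equals the function.

The *comparator* $(x,y)\mapsto(x\vee y,x\wedge y)$ is non-expansive, and $O(k^2)$ comparators sort $k$ wires. Two comparators turn a wire $y$ into the two wires
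$$y\wedge z_i\qquad\text{and}\qquad (y\vee z_i)\wedge\bar z_i=y\wedge\bar z_i. \tag{1}$$

Throughout, $q=197$ and $F$ is the field with $q$ elements. Logarithms are binary. A *point* is an element of $F\times F^2$. A *line* is a set $\{(r,A+rB):r\in F\}$ with $A,B\in F^2$. Distinct lines share at most one point.

**Definition 2.1.** The *line gate* has one input for each point, so its input assignment is a set $X$ of points. For a line $\ell$, put
$$\mu_\ell(X)=|X\cap\ell|-|X\setminus\ell|-1.$$
The gate has $q-1$ outputs for each line $\ell$, the $j$th of which is 1 exactly when $\mu_\ell(X)\ge j$. It also has a *spare* output, which is 1 exactly when $X\neq\emptyset$.

**Lemma 2.2.** (i) *The line gate is non-expansive.*

(ii) *If $X\subseteq\ell$, the outputs of all other lines are 0. If $X=\ell$, the outputs of $\ell$ and the spare output are 1. If $X=\emptyset$, all outputs are 0.*

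**Proof.** Let $\ell\ne\ell'$. A point of $X$ contributes 2 to $\mu_\ell+\mu_{\ell'}$ if it lies on both lines, and at most 0 otherwise. Hence
$$\mu_\ell(X)+\mu_{\ell'}(X)\le0. \tag{2}$$
Let $X$ and $X'$ differ in one point. If one of them is empty, no $\mu_\ell$ is positive on either, and only the spare output changes.

Otherwise the spare output is unchanged. Each $\mu_\ell$ changes by one, so at most one output of $\ell$ changes, and if one does, then $\mu_\ell(X)+\mu_\ell(X')\ge1$. By (2), applied to $X$ and to $X'$, this holds for at most one line. This proves (i). Part (ii) follows from the definition and $|\ell\cap\ell'|\le1$. □

## 3. Programs and non-expansive circuits

A *program* has an input $z\in\{0,1\}^n$, finitely many states, $a$ *seeds* and $b$ *registers*. At each moment it is in some state and holds a *table* $T:F^a\to F^b$, initially zero. We regard $T(\sigma)$ as the contents of the registers, written as a function of the seeds $\sigma$. A seed is *idle* if $T$ does not depend on it. To *erase* a register is to set it to zero.

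**Definition 3.1.** A program has two halting states, *stop* and *abort*. Every other state has an instruction of one of the following kinds.

(a) An *update* is given by a permutation $\pi$ of $F^a$, a function $f$ and an index $i$. The new table satisfies $T'(\pi(\sigma))=f(\sigma,T(\sigma),z_i)$. There is one next state.

(b) An *interpolation* of *width* $w$ is given by a seed $r$ and two disjoint blocks of $w$ registers. It is *legal* if, with these blocks written last,
$$T=(W,\ A+rB,\ 0),$$
where $W,A,B$ do not depend on $r$. It either *succeeds*, giving the table $(W,A,B)$, or *fails*, giving $(W,0,0)$. There is one next state for each outcome.

We require that, for every input and every sequence of outcomes, all interpolations executed are legal, and that the table is determined by the input and the current state.

A program is *basic* if all its interpolations have width 2 and fail independently with probability $1/q$. The states of a basic program form a Markov chain that does not depend on $z$. Bounds on numbers of steps always refer to the worst sequence of outcomes.

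**Proposition 3.2.** *Suppose that a basic program with $S$ states, $a$ seeds and $b$ registers halts within $R$ steps and aborts with probability at most $\frac12$. Suppose that its first register is identically $\psi(z)\in\{0,1\}$ in the state stop. Then $\psi$ is computed by a circuit of comparators and line gates whose size is polynomial in $S$, $R$ and $q^{a+b}$.*

**Proof.** Let the halting states repeat the identity update, and put $N=8SR$. For each time $0\le t\le R$, state $c$, and $(\sigma,v)\in F^a\times F^b$, the circuit has a *bundle* $(t,c,\sigma,v)$ of $N$ wires. At time 0, the bundles with the initial state and $v=0$ consist of ones, and the others consist of zeros. A later bundle is formed by sorting the wires sent to it together with $N$ zeros, ones first, and keeping the first $N$ wires. Wires are sent as follows.

Suppose that $c$ has an update with next state $c'$. Apply (1) to each wire of $(t,c,\sigma,v)$. Send the two results to the bundles $(t+1,c',\pi(\sigma),f(\sigma,v,\beta))$ with $\beta=1$ and $\beta=0$, respectively.

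Suppose that $c$ has an interpolation on $r$, with next states $c^+$ for success and $c^-$ for failure. Write $\sigma=(\sigma_0,r)$, and fix values of $\sigma_0$ and $W$. The bundles $(t,c,(\sigma_0,r),(W,y,0))$ are indexed by the points $(r,y)$. For each $\nu\le N$, feed their $\nu$th wires into a line gate. For the line with coefficients $A,B$, list its $(q-1)N$ outputs in order of $\nu$ and deal them cyclically to the $q$ bundles
$$(t+1,c^+,(\sigma_0,r),(W,A,B)),\qquad r\in F.$$
Deal the $N$ spare outputs in the same way to the bundles $(t+1,c^-,(\sigma_0,r),(W,0,0))$.

Let $n_0(c)$ be $N$ for the initial state and 0 for the others. Let $n_{t+1}(c')$ be the sum of $\lfloor p\,n_t(c)\rfloor$ over all transitions from a state $c$ to $c'$, where $p$ is the probability of the transition. Then $n_t(c)$ is at most $N$ times the probability of being in $c$ at time $t$. In particular, $n_t(c)\le N$.

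Fix $z$, and let $T_c$ be the table at a reachable state $c$. Call a bundle *correct* if $c$ is reachable and $v=T_c(\sigma)$. We claim that a correct bundle contains at least $n_t(c)$ ones, and that every other bundle contains none. This holds at time 0 and is preserved by updates.

At an interpolation, legality and the inductive hypothesis show that a line gate with the wrong $W$ receives the empty set. A gate with the right $W$ receives a subset of the right line, and receives the whole line if $\nu\le n_t(c)$. By Lemma 2.2(ii), ones are sent only to correct bundles. Each correct bundle of $c^+$ receives at least $\lfloor(q-1)n_t(c)/q\rfloor$ of them, and each correct bundle of $c^-$ receives at least $\lfloor n_t(c)/q\rfloor$. The claim follows.

Rounding loses at most $2S$ per step, so $\sum_c n_R(c)\ge 3N/4$. Since $n_R(\mathit{abort})\le N/2$, we have $n_R(\mathit{stop})>0$. Hence $\psi(z)$ is the disjunction of the wires in the bundles $(R,\mathit{stop},\sigma,v)$ with $v_1=1$. □

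To obtain polynomial size, we therefore need programs with logarithmically many seeds and registers. We first remove the restriction on width.

**Lemma 3.3.** *An interpolation of width $w$ can be replaced by a basic subprogram that fails with probability at most $\frac1{64}$. The subprogram uses $O(w^2)$ states, steps, extra registers and extra seeds. The extra seeds are idle before and after it.*

**Proof.** Let $P_i=(A_i,B_i)\in F^2$, and write $\langle u,P\rangle=\sum_iu_iP_i$. A *sample* is a pair of registers holding $\langle u,P\rangle$, where $u$ is a block of $w$ extra seeds on which no other register depends.

Replace $A+rB$ by $(\langle u,A+rB\rangle,0)$ and interpolate on $r$. With probability $1-1/q$ this yields a sample. Otherwise we report failure. In either case $r$ is now idle.

Suppose that we have a sample with block $u$. Let $e$ be a unit vector or an idle block of extra seeds. Apply the permutation of the seeds that replaces $u$ by $u-re$. The sample becomes $\langle u,P\rangle+r\langle e,P\rangle$, and the other registers are unaffected. An interpolation on $r$ either restores the sample and also yields $\langle e,P\rangle$, or destroys the sample.

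Keep the samples on a stack, with the $i$th sample using the $i$th block. A *round* applies this operation twice to the top sample. The first application takes the next unit vector, to learn the next $P_i$. The second takes the next block, to create another sample. If either fails, the round ends with one sample fewer, and we erase anything it has learned.

After $w$ successful rounds, erase the samples and return $(A,B)$. If the stack becomes empty first, erase the known $P_i$ and report failure. There are at most $2w$ rounds and $w+1$ samples. The state records the height of the stack, the number of known $P_i$ and the position within the round, and these determine the table.

The height is a random walk that starts at 1 and steps down with probability $\theta\le2/q$. It reaches 0 with probability at most $\theta/(1-\theta)$. The total probability of failure is therefore at most $1/q+2/(q-2)<1/64$. □

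## 4. Hashing and decoding

In this section interpolations may have any width. We assume only that each fails with probability at most $\frac1{32}$, given the earlier outcomes. A subprogram is *linear* if its updates leave the seeds fixed and multiply the register vector by a matrix depending on the seeds.

A subprogram may be called in the presence of other registers, which it leaves alone. Those registers, and the message $x$ being decoded, may depend on any seeds other than the ones named in the statement. A subprogram that fails erases its own registers. A linear map over $F$ acts coordinatewise on vectors whose entries lie in $F^w$.

We use the following union bound. If each of at most $M$ trials fails with probability at most $p$, given the earlier outcomes, then
$$\Pr[\text{at least } f \text{ trials fail}]\le 2^Mp^f. \tag{3}$$

### 4.1. Short messages

**Lemma 4.1.** *For every $\lambda\ge1$ there are linear maps $\varphi_\rho:F^{2^\lambda}\to F^{\lambda+1}$, indexed by $\rho\in F^{6\lambda}$, with the following property. For $x\in(F^w)^{2^\lambda}$, a linear subprogram replaces $\varphi_\rho(x)$ by $x$ and fails with probability at most $2^{-\lambda}$. It uses no seeds besides $\rho$, and has $O(2^\lambda w)$ registers and $O(\lambda^2)$ states and steps.*

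**Proof.** Consider blocks $B_0,\dots,B_{2\lambda}$, where $B_k$ has $\max(2^{\lambda-k},1)$ entries. For $k<\lambda$, let $B_k'$ and $B_k''$ be the two halves of $B_k$. For $k\ge\lambda$, let $B_k'=B_k$ and $B_k''=0$.

Write $\rho=(r_t,r'_t)_{1\le t\le3\lambda}$. At time 0, we have $B_0=x$ and all other blocks are zero. At time $t=1,\dots,3\lambda$, perform
$$B_k\leftarrow B_k+r_tB'_{k-1}+r'_tB''_{k-1}\qquad\text{for all }k\ge1\text{ with }k\equiv t\pmod 2. \tag{4}$$
Let $\varphi_\rho(x)$ be $(B_\lambda,\dots,B_{2\lambda})$ at time $3\lambda$.

The decoder is in *position* $(t,k)$, where $k\equiv t\pmod 2$, when it holds the values of $B_k,\dots,B_{2\lambda}$ at time $t$. It starts in position $(3\lambda,\lambda)$.

To make a move, it first undoes (4) on the blocks with index greater than $k$. This is possible because their predecessors are held and were not changed at time $t$. Now only $B_k$ depends on $r_t$ or $r'_t$. The decoder interpolates $B_k$ on $r_t$, and then interpolates the resulting constant term on $r'_t$.

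If both interpolations succeed, it has $B_k$, $B'_{k-1}$ and $B''_{k-1}$ at time $t-1$, and it moves to $(t-1,k-1)$. Otherwise it erases what is left of these three blocks and moves to $(t-1,k+1)$. A move fails with probability at most $1/16$.

When $k=0$, the decoder returns $B_0=x$. It gives up if $k=2\lambda+1$, or if $t=0$ and $k>0$. In either case more than $\lambda$ moves have failed. By (3), this has probability at most $2^{3\lambda}16^{-\lambda}=2^{-\lambda}$. □

If $x$ is a unit vector, each block has only one position that can be non-zero. Hence the matrix entries of $\varphi_\rho$ are computable in space $O(\lambda)$.

### 4.2. Long messages

The preceding decoder has to hold the entire message. The next one uses exponentially fewer registers.

**Lemma 4.2.** *For every sufficiently large $\Lambda$ there are linear maps $H_\sigma:F^{2^\Lambda}\to F^{O(\Lambda)}$, indexed by $\sigma\in F^{O(\Lambda)}$, with the following property. Let $x\in(F^2)^{2^\Lambda}$, let $j$ be an index, and let $\sigma',\sigma''$ be two further blocks of idle seeds. A linear subprogram replaces $H_\sigma(x)$ by*
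$$x_j,\qquad H_{\sigma'}(x),\qquad H_{\sigma''}(x),$$
*and fails with probability at most $2^{-\Lambda}$. It uses no other seeds, and has $\Lambda^{O(1)}$ registers, states and steps. The matrix entries of $H_\sigma$ and of the updates are computable in space $O(\Lambda)$.*

We call this subprogram a *renewal*.

**Proof.** Put
$$\lambda=4\lceil\log\Lambda\rceil,\quad h=2^{\lambda/2},\quad d=\lceil2\Lambda/\lambda\rceil,\quad D=(2d+1)(\lambda+1).$$
Then $h^d\ge2^\Lambda$ and $D=O(\Lambda)$. For large $\Lambda$ we also have $D\le h$. Pad $x$ with zeros and index it by the words of length $d$ over $\{1,\dots,h\}$. Let $\sigma=(\sigma_1,\dots,\sigma_{2d})$, where each $\sigma_t$ is a seed block for Lemma 4.1. This makes $12\lambda d=O(\Lambda)$ seeds.

For each word $u$ of length at most $d$, we define a list $Y_u=(Y_u[0],\dots,Y_u[2d])$ of vectors of length $\lambda+1$. If $|u|=d$, the first entry of $Y_u[0]$ is $x_u$, and everything else is zero. If $|u|<d$, let $Y_u[0]=0$ and
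$$Y_u[t]=\varphi_{\sigma_t}\bigl(Y_{u1}[<t],\dots,Y_{uh}[<t]\bigr),\qquad 1\le t\le 2d. \tag{5}$$
Here $[<t]$ denotes the items with indices $0,\dots,t-1$. The argument has at most $hD\le2^\lambda$ entries and is padded with zeros. By induction, $Y_u[t]$ does not depend on any $\sigma_{t'}$ with $t'>t$.

Let $H_\sigma(x)$ be the list of the empty word. Equation (5) has the form $Y_u=\sum_iK_i(\sigma)Y_{ui}$, where the $D\times D$ matrices $K_i(\sigma)$ do not depend on $u$. Thus, with $e_1$ the first unit vector,
$$H_\sigma(x)=\sum_{|u|=d}x_u\,K_{u_1}(\sigma)\cdots K_{u_d}(\sigma)\,e_1. \tag{6}$$

Write $j=j_1\dots j_d$, and define the block diagonal matrices
$$C_{k,i}=\operatorname{diag}\bigl(\delta_{i,j_k},\,K_i(\sigma'),\,K_i(\sigma'')\bigr),\qquad C_{u_1\dots u_k}=C_{1,u_1}\cdots C_{k,u_k},$$
where $\delta$ is the Kronecker symbol. By (6), the three required quantities appear among the entries of $\sum_{|u|=d}x_uC_u$. Put
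$$Z_k[t]=\sum_{|u|=k}Y_u[t]\otimes C_u.$$
We regard this as a vector with $\lambda+1$ entries, each a pair of matrices.

The decoder is in position $(t,k)$ when it holds $Z_k[0],\dots,Z_k[t]$. It reaches $(2d,0)$ by forming $H_\sigma(x)\otimes I$. Suppose that $t\ge1$ and $k<d$. By (5) and linearity,
$$Z_k[t]=\varphi_{\sigma_t}(U_1,\dots,U_h),\qquad\text{where}\quad U_i=\sum_{|u|=k}Y_{ui}[<t]\otimes C_u.$$
Neither the $U_i$ nor $Z_k[<t]$ depend on $\sigma_t$. We may therefore apply Lemma 4.1 to $Z_k[t]$, with $w=2(2D+1)^2$. If it succeeds, the decoder computes
$$Z_{k+1}[<t]=\sum_iU_i\,C_{k+1,i}$$
and moves to $(t-1,k+1)$. If it fails, the decoder still holds $Z_k[<t]$ and moves to $(t-1,k)$.

When $k=d$, the first entry of $Z_d[0]$ is $\sum_ux_uC_u$, and we are done. The decoder gives up if $t=0$ and $k<d$, which requires more than $d$ failures. By (3), this has probability at most
$$2^{2d}2^{-\lambda d}\le2^{-\lambda d/2}\le2^{-\Lambda}.$$

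The bounds on registers, states and steps follow from $2^\lambda\le(2\Lambda)^4$. Up to sign, each coefficient in an update is 0, 1, a seed, or an entry of some $\varphi_\rho$. A column of $H_\sigma$ is obtained from (6) by successive multiplications of a vector of length $D$. This gives the space bound. □

## 5. Simulation of Boolean circuits

Consider a Boolean circuit with $s$ nodes in topological order. Each node is an input variable or a NAND of two earlier nodes, and the last node computes $\psi(z)$. By padding we may assume that $s$ is large.

We use Lemma 4.2 twice, first to hash the values of the nodes and then to hash the registers of the resulting program. Call an update *almost linear* if its function has the form
$$f(\sigma,v,z_i)=E(\sigma)v+g(v_1,v_2,z_i)\,u(\sigma), \tag{7}$$
where $E(\sigma)$ is a matrix, $u(\sigma)$ is a vector, and $g$ takes values in $F$.

**Proposition 5.1.** *There is a program $\Pi$ whose first register is identically $\psi(z)$ when it stops. It has $O(\log s)$ seeds, $(\log s)^{O(1)}$ registers, $s^{O(1)}$ states and steps, and only almost linear updates. If each interpolation fails with probability at most $\frac1{32}$, given the earlier outcomes, then $\Pi$ aborts with probability at most $\frac14$.*

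**Proof.** Take $\Lambda=\lceil\log s\rceil+3$, and identify $F$ with $F\times\{0\}$. Before processing node $i$, the program holds $H_\sigma(x)$, where $x$ lists the values of the earlier nodes and is zero elsewhere. Initially this is the zero table.

If node $i$ is an input $z_j$, add $z_jH_\sigma(e_i)$ to the hash. If it is the NAND of nodes $j$ and $k$, use two renewals to place $x_j$ and $x_k$ in the first two registers. After each renewal, erase one of the new hashes and permute the seed blocks so that the other uses $\sigma$. The values read depend on no seed, so they do not affect legality. Then add $(1-x_jx_k)H_\sigma(e_i)$ to the hash and erase the two values.

At the last node, write its value in the first register and stop. Abort if any renewal fails, which happens with probability at most $2s\,2^{-\Lambda}\le\frac14$. □

**Proposition 5.2.** *There is a basic program with the same result as $\Pi$ that has $O(\log s)$ seeds and registers, has $s^{O(1)}$ states and steps, and aborts with probability at most $\frac12$.*

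**Proof.** Let $\Pi$ have $b$ registers and take at most $R$ steps. We keep its seeds, which we call *outer* seeds. Put
$$Q=(2b+2)R,\quad \kappa=\lceil\log4Q\rceil,\quad \Lambda=\lceil\log(64b\kappa)\rceil,\quad L=\lceil\kappa/(\Lambda-2)\rceil,\quad p=2^{-\Lambda}.$$
Then $\Lambda=\Theta(\log\log s)$ and $2^\Lambda\ge b$. Moreover,
$$L\Lambda=O(\log s),\qquad Lp\le\tfrac1{64},\qquad(4p)^L\le\tfrac1{4Q}. \tag{8}$$

From now on, $H$ denotes the hash function of Lemma 4.2 for this $\Lambda$. Replace each interpolation in its renewal by the subprogram of Lemma 3.3. A renewal is then basic, fails with probability at most $p$, and needs only $\Lambda^{O(1)}=O(\log s)$ working seeds and registers. All renewals share this workspace.

*Stores.* Let $V\in(F^2)^b$ depend on no seeds other than the outer ones. A *store* for $V$ is a list
$$H_{\tau_1}(V),\dots,H_{\tau_L}(V),$$
where each hash has its own block $\tau_i$ of new seeds, and $V$ is padded with zeros. By (8), a store occupies $O(\log s)$ seeds and registers. A store for the zero vector consists of zeros. By linearity, one update can add to $V$ any vector computed from the outer seeds, an input bit and entries previously read from a store.

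*Reading.* To read $V_j$, repeatedly renew the last hash in the list. A success replaces it by two hashes and reveals $V_j$, and a failure removes it. After each success, permute the seed blocks so that the $i$th hash again uses $\tau_i$. When the list has length $L+1$, erase its last hash and return $V_j$. After any other success, erase $V_j$. Abort at the $L$th failure.

The list is non-empty until that failure, and there are fewer than $2L$ renewals. Each is legal, because only the hash being renewed depends on its seed block. By (3) and (8), a read aborts with probability at most $2^{2L}p^L\le1/(4Q)$.

We simulate $\Pi$ by maintaining a store for its register vector $V$.

*Updates.* To simulate (7), open a second store for the zero vector. For $j=1,\dots,b$, read $V_j$ from the old store, add $V_j$ times the $j$th column of $E(\sigma)$ to the new store, and erase the value read. Then read $V_1$ and $V_2$ and add the last term of (7). Erase these values and the old store, and apply the permutation of the update to the outer seeds. This takes $b+2$ reads.

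*Interpolations.* Suppose that $\Pi$ interpolates on the outer seed $r$. Then $V=V^0+rV^1$, where $V^0=(W,A,0)$ and $V^1=(0,B,0)$ do not depend on $r$. Proceed as follows.

1. Build a store for $(W,0,0)$ by the method used for updates, with $b$ reads.
2. Erase all but one hash of the old store. Now $H_\tau(V)=H_\tau(V^0)+rH_\tau(V^1)$ is the only part of the table that depends on $r$. Interpolate it by Lemma 3.3.
3. On success, pairing the entries of $H_\tau(V^0)$ and $H_\tau(V^1)$ gives $H_\tau(V^*)$, where $V^*_j=(V^0_j,V^1_j)$. Perform $L-1$ renewals to turn this hash into a store for $V^*$.
4. If step 2 and all these renewals succeed, build a store for $(W,A,B)$ by $b$ reads of $V^*$, erase everything else, and report success. Otherwise, at the first failure, erase everything except the store from step 1 and report failure.

In both cases we hold a store for the table that $\Pi$ would hold. By (8), failure is reported with probability at most $\frac1{64}+Lp\le\frac1{32}$.

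After each simulated instruction, move the surviving store to a fixed set of registers and seeds. At most three stores exist at any time, so $O(\log s)$ seeds and registers suffice. A state consists of a state of $\Pi$, the position in the procedures above, their indices and counters, and the states of the subprograms being executed. There are $s^{O(1)}$ states and steps, and the state and the input determine the table.

There are at most $Q$ reads, so the probability that one aborts is at most $\frac14$. The outcomes in steps 2 and 3 are independent of all other outcomes. Hence, by Proposition 5.1, the simulated program aborts with probability at most $\frac14$. The total probability of aborting is at most $\frac12$. □

We now apply Proposition 3.2 to this program. A state, a seed vector and a register vector each occupy $O(\log s)$ bits. Instructions, next states and permutations can be computed in space $O(\log s)$. So can the update functions, by accumulating one term at a time and using the space bound of Lemma 4.2. The wiring in Proposition 3.2 involves only these functions, cyclic dealing and sorting networks. Thus, we obtain:

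**Theorem 5.3.** *Every function computed by a Boolean circuit with $s$ nodes is computed by a circuit of $s^{O(1)}$ comparators and line gates, whose inputs are constants and possibly repeated literals. The latter circuit can be constructed from the former in logarithmic space.*

## 6. Network stability and linear programming

Feder [5] showed that, when the gates of a non-expansive network are evaluated repeatedly, the outputs converge to values that depend only on the inputs. For gates of bounded size he also showed that these values can be found, and the existence of a stable configuration decided, in polynomial time (see also [6]). For a circuit, the limit is its ordinary value.

The value problem for Boolean circuits is P-complete [10], and Theorem 5.3 reduces it to the value problem for circuits of comparators and line gates. To pass to stability, feed the designated output $y$ into the gate $(y,w)\mapsto y\wedge\bar w$, and link the output of this gate to its input $w$. The gate has a single output, so it is non-expansive. The resulting network has a stable configuration exactly when $y=0$.

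The algorithms of [6] assign a variable in $[0,1]$ to each wire and approximately solve the inequalities
$$d\bigl(g(\beta),x_{O(g)}\bigr)\le d\bigl(\beta,x_{I(g)}\bigr). \tag{9}$$
Here $g$ ranges over the gates, $I(g)$ and $O(g)$ are its input and output wires, and $\beta$ ranges over its Boolean input assignments. These inequalities are linear in $x$.

Take a circuit from Theorem 5.3 with $m$ gates. In (9), substitute the given values for its inputs and 1 for its designated output. If that output is really 1, the true wire values satisfy (9) by non-expansiveness.

If it is 0, add up the $m$ inequalities in which $\beta$ is the true input of $g$. The terms for internal wires cancel, the inputs contribute nothing, and the designated output contributes 1 to the left side. So at every point of the unit cube, some inequality is violated by at least $1/m$. We have proved:

**Theorem 6.1.** *There is a constant $k$ for which the following hold under logarithmic-space reductions.*

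(i) *For non-expansive networks whose gates have at most $k$ inputs and outputs, deciding whether a given output converges to 1 is P-complete. This remains true for circuits of comparators and line gates.*

(ii) *Deciding whether a non-expansive network with gates of this size has a stable configuration, for given inputs, is P-complete.*

(iii) *Consider systems of $O(m)$ linear inequalities over the unit cube, each with at most $2k$ variables, coefficients in $\{0,\pm1\}$ and a bounded integer constant term. It is P-hard to distinguish feasible systems from those in which every point violates some inequality by at least $1/m$.*

## References

[1] S. Arora, S. Safra, Probabilistic checking of proofs: a new characterization of NP, J. ACM 45 (1998) 70–122.

[2] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. System Sci. 47 (1993) 549–595.

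[3] F. Chen, C. Daskalakis, Computing fixed points of $\ell_1$-contractions in polynomial time, arXiv:2612.23939, 2026.

[4] S.A. Cook, Y. Filmus, D.T.M. Lê, The complexity of the comparator circuit value problem, ACM Trans. Comput. Theory 6 (2014), Article 15.

[5] T. Feder, Stable Networks and Product Graphs, Mem. Amer. Math. Soc. 116 (555), 1995.

[6] T. Feder, N. Megiddo, S.A. Plotkin, A sublinear parallel algorithm for stable matching, Theoret. Comput. Sci. 233 (2000) 297–308.

[7] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994) 1001–1018.

[8] L. Fortnow, C. Lund, Interactive proof systems and alternating time-space complexity, Theoret. Comput. Sci. 113 (1993) 55–73.

[9] S. Goldwasser, Y.T. Kalai, G.N. Rothblum, Delegating computation: interactive proofs for muggles, J. ACM 62 (2015), Article 27.

[10] R.E. Ladner, The circuit value problem is log space complete for P, SIGACT News 7 (1) (1975) 18–20.

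[11] C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39 (1992) 859–868.

[12] E.W. Mayr, A. Subramanian, The complexity of circuit value and network stability, J. Comput. System Sci. 44 (1992) 302–323.

[13] A. Subramanian, The Computational Complexity of the Circuit Value and Network Stability Problems, Doctoral Dissertation, Stanford University, 1990.
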